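\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\col}{\mathrm{col}}

\title{Two colors determine the spectral gap of a shuffle,\\ up to parity and polylogarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for random permutations of a large set, two-color exchangeability implies a spectral form of exchangeability once parity is ignored: every Fourier coefficient other than the trivial and the sign coefficient has operator norm at most $n^{-c}$. We also prove a robust version. For large $n$ and every symmetric probability measure on $S_n$, the spectral gap of the random walk, with the sign representation left out, is within a factor $(\log n)^{O(1)}$ of the spectral gap of the same shuffle on a deck that is half red and half black.
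\end{abstract}

\section{Introduction}
A random sequence $\xi=(\xi_1,\ldots,\xi_n)$ is \emph{exchangeable} if no reordering of its terms changes its law. While completing the proof of Kallenberg's reverse martingale characterization of this property~\cite{kallenberg}, Bladt and Shaiderman~\cite{BS} isolated the following weaker one.

\begin{definition}
The sequence $\xi$ is \emph{two-color exchangeable} if $(f(\xi_1),\ldots,f(\xi_n))$ is exchangeable for each measurable $\{0,1\}$-valued function $f$.
\end{definition}

They asked whether the two properties coincide. Tripathi~\cite{tripathi} showed that they differ for every $n\ge2$, already for sequences with three values, and asked for analogues of sampling without replacement in which the weaker property arises. We study what remains of the implication in the setting of sampling without replacement. Here $n$ distinct objects are drawn by an arbitrary random rule, so $\xi=(\pi(1),\ldots,\pi(n))$ for a random permutation $\pi$ of $[n]$. We call $\pi$, or its law $\mu$, a \emph{shuffle}.

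For a partition $\lambda$ of $n$, let $(\rho_\lambda,V_\lambda)$ be the corresponding irreducible unitary representation of $S_n$, let $d_\lambda$ be its dimension, and let $\widehat\mu(\lambda)=\EE\rho_\lambda(\pi)$. Write $\lambda'$ for the transposed partition and $\|\cdot\|$ for the operator norm. The \emph{level} of $\lambda$ is
\[
s(\lambda)=n-\max\{\lambda_1,\lambda_1'\}.
\]
It vanishes only for the trivial and sign representations.

\begin{definition}
Let $\beta(\mu)$ be the norm, on functions of mean zero, of the transition operator of the chain $A\mapsto\pi A$ on the $\lfloor n/2\rfloor$-subsets of $[n]$.
\end{definition}

By Young's rule, $\beta(\mu)=\max_{1\le j\le n/2}\|\widehat\mu((n-j,j))\|$, and $\beta(\mu)$ also bounds the corresponding norm for subsets of every other size. Thus $\xi$ is two-color exchangeable if and only if $\beta(\mu)=0$. It is exchangeable if and only if all nontrivial Fourier coefficients vanish. The uniform measure on $A_n$ shows that $\beta$ cannot control the sign coefficient. Our main result says that it controls all the others.

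\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, every probability measure $\mu$ on $S_n$ and every $\lambda$ with $s(\lambda)\ge1$ satisfy
\[
\|\widehat\mu(\lambda)\|\le\max\{\beta(\mu),\,e^{-s(\lambda)}\}^{1/(\log n)^C}.
\]
\end{theorem}

Call $\mu$ \emph{symmetric} if $\mu(g)=\mu(g^{-1})$ for all $g$. In that case let $\gamma_{\col}(\mu)$ be the spectral gap of the chain on $\lfloor n/2\rfloor$-subsets, and let $1-\gamma(\mu)$ be the largest eigenvalue of the matrices $\widehat\mu(\lambda)$ with $s(\lambda)\ge1$. The spectral gap of the walk on $S_n$ is $\min\{\gamma(\mu),2\mu(S_n\setminus A_n)\}$. If $\mu$ is supported on $A_n$, the gap of the walk on $A_n$ is $\gamma(\mu)$.

\begin{theorem}\label{thm:gap}
For $n\ge n_0$ and every symmetric probability measure $\mu$ on $S_n$,
\[
\frac{\gamma_{\col}(\mu)}{2(\log n)^C}\le\gamma(\mu)\le\gamma_{\col}(\mu).
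\]
\end{theorem}

In particular, for any symmetric generating set of $A_n$, the Cayley graph and the Schreier graph on $\lfloor n/2\rfloor$-subsets have the same normalized spectral gap up to a polylogarithmic factor. In the exactly two-color exchangeable case we obtain more.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c>0$ such that the following holds for large $n$. If $(\pi(1),\ldots,\pi(n))$ is two-color exchangeable and $\mu$ is the law of $\pi$, then
\begin{enumerate}
\item[(i)] $\|\widehat\mu(\lambda)\|\le n^{-c}$ for every $\lambda$ with $s(\lambda)\ge1$;
\item[(ii)] for every $m\ge4(\log n)^{C+1}$ and every $g\in S_n$,
\[
\bigl|\,n!\,\mu^{*m}(g)-1-(\EE\sgn\pi)^m\sgn g\,\bigr|\le 1/n.
\]
\end{enumerate}
\end{theorem}

Part (i) concerns a single shuffle. Take any random rearrangement, independent of $\pi$, of a fixed word of length $n$ with a repeated letter. The sign representation does not occur in the action on such rearrangements. So applying $\pi$ multiplies the $\chi^2$-distance to the exchangeable law by at most $n^{-2c}$.

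For the uniform measure on a subgroup, (i) is the large-$n$ case of the theorem of Beaumont and Peterson~\cite{BP} that set-transitive groups contain $A_n$. Livingstone and Wagner~\cite{LW} compared transitivity on sets with transitivity on tuples, and Martin and Sagan~\cite{MS} gave the Fourier description of such conditions for sets of permutations. Theorem~\ref{thm:main} is a quantitative statement of this kind with no subgroup present.

The model for Theorem~\ref{thm:gap} is Aldous' conjecture, proved by Caputo, Liggett and Richthammer~\cite{CLR}: if $\mu$ is supported on transpositions, one card determines the gap exactly. There are related results for conjugacy classes~\cite{PP} and for block shuffles~\cite{BC,AKP}. For general $\mu$ even three cards do not suffice, as the uniform measure on the $3$-transitive affine group of $\mathbb F_2^d$ shows. Decks with repeated cards have been analyzed for particular shuffles, for example in~\cite{CV}. We know of no earlier comparison with polylogarithmic loss that holds for arbitrary $\mu$.

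Several of our tools are borrowed. Revealing card trajectories one at a time is the method of~\cite{morris,HMR}. Playing high multiplicity against a Hilbert--Schmidt bound goes back to Sarnak and Xue~\cite{SX}. Recent work on the Thorp shuffle also passes from the law of some of the cards to Fourier bounds~\cite{jiang,openai}, and~\cite{jiang} uses tuple modules and their sign twists for this purpose. Proposition~\ref{prop:flat} is a flattening lemma in the tradition of Bourgain and Gamburd~\cite{BG}. Its closest relative is the lemma of Derksen, Lee and Viola~\cite{DLV} for powers of a quasirandom group.

We treat small levels in Section~\ref{sec:small}. In Section~\ref{sec:general} we pass from these to all levels and prove the three theorems. Logarithms are natural, and $n$ is always larger than an absolute constant.

\section{Case of small level}\label{sec:small}
Let $X_t$ be the set of $t$-tuples of distinct elements of $[n]$. The group $S_n$ acts on the values of a tuple, and $S_t$ permutes its entries; we write the second action as $x\mapsto xh$. By Pieri's rule,
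\begin{equation}\label{eq:pieri}
\mathbb C^{X_t}\cong\bigoplus_{\lambda,\kappa}V_\lambda\otimes V_\kappa ,
\end{equation}
where the sum is over $\lambda\vdash n$ and $\kappa\vdash t$ such that $\lambda/\kappa$ is a horizontal strip. Only partitions with $\lambda_1\ge n-t$ occur, and each $V_\lambda$ occurs at most $d_\lambda$ times. The matrix $p_\mu(x,z)=\PP(\pi x=z)$ on $X_t$ is doubly stochastic and commutes with $S_t$. Norms are taken with respect to counting measure. For symmetric $\mu$ we have $\|\widehat{\mu^{*r}}(\lambda)\|=\|\widehat\mu(\lambda)\|^r$.

\begin{proposition}\label{prop:small}
Let $\mu$ be symmetric, and let $s\ge1$ and $L\ge\log n$ be integers with
\[
sL^{43}\le n,\qquad \beta(\mu)\le\exp(-sL^{23}).
\]
Put $k=\lceil\log n/\log L\rceil$ and $b=\lfloor s/\log n\rfloor+1$. Then every $\lambda$ of level $s$ satisfies
\[
\|\widehat\mu(\lambda)\|^{k+1}\le L^{-b/7}.
\]
\end{proposition}

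We keep these assumptions for the rest of the section, and set $t=sL$ and $\varepsilon=L^{-20}$. Note that $L$ is large, $k\le L$, $1\le b\le s$ and $t\le n/2$. Call a doubly stochastic $n\times n$ matrix $P$ \emph{even} if
\[
\Bigl|\sum_{u\in A,\,v\in B}\bigl(P(u,v)-\tfrac1n\bigr)\Bigr|\le2\varepsilon n\qquad\text{for all }A,B\subseteq[n].
\]

\begin{fact}\label{fact:even}
If $G\subseteq S_n$ and $\mu(G)\ge n^{-2t}$, then the matrix $P(u,v)=\PP(\pi u=v\mid\pi\in G)$ is even.
\end{fact}

\begin{proof}
Put $\theta=sL^{23}/n$, so that $\theta\le\varepsilon$ and $\beta(\mu)\le e^{-\theta n}$. Fix $A$ and $B$, and let $N=|\pi A\cap B|$. We have
\[
\EE\binom Nj=\sum_{S\subseteq A,\ |S|=j}\PP(\pi S\subseteq B).
\]
This is a matrix coefficient of the transition operator on $j$-sets, taken between two indicator functions. It therefore exceeds its value for a uniform permutation by at most $\beta(\mu)\binom nj$. Multiply by $(e^\theta-1)^j$ and sum over $j$. With Hoeffding's bound for sampling without replacement~\cite{hoeffding}, this gives
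\[
\EE e^{\theta N}\le\exp\bigl(\theta|A||B|/n+\theta^2n/8\bigr)+\beta(\mu)e^{\theta n}
\le2\exp\bigl(\theta|A||B|/n+\theta^2n/8\bigr).
\]
Since $\theta\varepsilon n=tL^2\ge10t\log n$, Markov's inequality yields
\[
\PP\bigl(N\ge|A||B|/n+\varepsilon n\bigr)\le2e^{-\theta\varepsilon n/2}\le2n^{-5t}\le\varepsilon\mu(G).
\]
Hence $\EE[N\mid\pi\in G]\le|A||B|/n+2\varepsilon n$. The matching lower bound follows on replacing $B$ by its complement.
\end{proof}

An even matrix need not have a spectral gap, but it has one after a few rows and columns are deleted. As in~\cite{ACHKRS}, this comes from Grothendieck's theorem. We use its factorization form~\cite[Section 2]{pisier}: if a real matrix $R$ satisfies $|f^{\mathsf T}Rg|\le N$ for all $f,g\in[-1,1]^n$, then there are probability vectors $a,a'$ such that
\begin{equation}\label{eq:groth}
|f^{\mathsf T}Rg|\le2N\Bigl(\sum_ua_uf_u^2\Bigr)^{1/2}\Bigl(\sum_ua'_ug_u^2\Bigr)^{1/2}\qquad\text{for all }f,g\in\mathbb R^n.
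\end{equation}

\begin{fact}\label{fact:product}
If $P_1,\ldots,P_k$ are even and $M=P_1\cdots P_k$, then $\frac1n\sum_{u,v}|M(u,v)-\frac1n|\le L^{-4}$.
\end{fact}

\begin{proof}
Let $U$ be the matrix with all entries $1/n$. Apply \eqref{eq:groth} to $P_i-U$ with $N=8\varepsilon n$. At most $2\sqrt\varepsilon\,n$ indices $u$ have $\max\{a_u,a'_u\}>1/(\sqrt\varepsilon\,n)$. Let $\Pi_i$ be the coordinate projection that deletes them, and put $Q_i=\Pi_iP_i\Pi_i$. Then
\[
\|\Pi_i(P_i-U)\Pi_i\|\le16\sqrt\varepsilon\le L^{-9}.
\]
So every row vector $f$ satisfies $\|fQ_i\|_2\le L^{-9}\|f\|_2+n^{-1/2}\|f\|_1$ and $\|fQ_i\|_1\le\|f\|_1$. By iteration, each row of $Q=Q_1\cdots Q_k$ has Euclidean norm at most
\[
L^{-9k}+n^{-1/2}(1-L^{-9})^{-1}\le n^{-1/2}(1+3L^{-9}).
\]
Also $0\le Q\le M$ entrywise. The entries of $P_i-Q_i$ sum to at most $4\sqrt\varepsilon\,n$, so by telescoping those of $M-Q$ sum to at most $4k\sqrt\varepsilon\,n\le4L^{-9}n$. Therefore
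\[
\Bigl(\frac1n\sum_{u,v}\bigl|Q(u,v)-\tfrac1n\bigr|\Bigr)^2
\le\sum_{u,v}Q(u,v)^2-\frac2n\sum_{u,v}Q(u,v)+1\le15L^{-9}.
\]
The required bound follows from $4L^{-9/2}+4L^{-9}\le L^{-4}$.
\end{proof}

Let $\pi_1,\ldots,\pi_k$ be independent with law $\mu$. Write $\sigma_i=\pi_i\cdots\pi_1$, with $\sigma_0$ the identity, and $\sigma=\sigma_k$. Let $p=p_\mu^k$ be the transition matrix of $\sigma$ on $X_t$, and define
\[
E=\{(x,z)\in X_t\times X_t:\ p(x,z)>e^{2s}L^{s/2}n^{-t}\}.
\]

\begin{fact}\label{fact:tuple}
If $x$ is uniform on $X_t$ and independent of $\sigma$, then $\PP((x,\sigma x)\in E)\le L^{-b/3}$.
\end{fact}

\begin{proof}
For $0\le j\le t$, let $\mathcal F_j$ be generated by the tuples $y^j_i=\sigma_i(x_1,\ldots,x_j)$, $0\le i\le k$. Given $\mathcal F_j$, the permutations $\pi_i$ are independent, and $\pi_i$ has law $\mu$ conditioned on
\[
G^j_i=\{g:gy^j_{i-1}=y^j_i\}.
\]
Thus $M_j(u,v)=\PP(\sigma u=v\mid\mathcal F_j)$ is the product of $k$ matrices of the form in Fact~\ref{fact:even}. Call $j$ \emph{regular} if $\mu(G^j_i)\ge n^{-2t}$ for all $1\le i\le k$. This event lies in $\mathcal F_j$. Since $y_i^j$ has at most $n^t$ possible values, the probability that some $j<t$ is not regular is at most $tkn^{-t}\le L^{-b}$.

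For $j<t$ put $w_{j+1}=nM_j(x_{j+1},\sigma x_{j+1})$. This variable is $\mathcal F_{j+1}$-measurable and lies in $(0,n]$. Given $\mathcal F_j$, the card $x_{j+1}$ is uniform among at least $n/2$ cards and independent of $\sigma$. Moreover, $nM_j(u,v)>1+1/L$ implies $M_j(u,v)\le(L+1)(M_j(u,v)-1/n)$. So for regular $j$, Facts~\ref{fact:even} and~\ref{fact:product} give
\[
\PP(w_{j+1}>1+1/L\mid\mathcal F_j)\le2(L+1)L^{-4}\le4L^{-3}.
\]
The probability that $w_{j+1}>1+1/L$ for at least $b$ regular indices $j$ is therefore at most
\[
\binom tb(4L^{-3})^b\le(4eL^{-2}\log n)^b\le(11/L)^b.
\]
Outside these two exceptional events, $W=w_1\cdots w_t$ is at most $(1+1/L)^tn^{b-1}\le e^{2s}$.

Now condition on $x$ and fix $z\in X_t$. Given $x$ and $\mathcal F_j$, the expectation of $\mathbf 1\{\sigma x_{j+1}=z_{j+1}\}/w_{j+1}$ is at most $1/n$. Hence $\EE[\mathbf 1\{\sigma x=z\}/W\mid x]\le n^{-t}$. For $(x,z)\in E$ this implies
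\[
\PP(\sigma x=z,\ W\le e^{2s}\mid x)\le e^{2s}n^{-t}\le L^{-s/2}p(x,z).
\]
Summing over $z$ and adding the exceptional events, we obtain
\[
\PP((x,\sigma x)\in E)\le L^{-b}+(11/L)^b+L^{-s/2}\le L^{-b/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Suppose first that $\lambda_1=n-s$. Let $K$ be $p$ with its entries in $E$ replaced by zero. Since $E$ is invariant under $(x,z)\mapsto(xh,zh)$, the matrix $K$ commutes with $S_t$. Its entries are at most $e^{2s}L^{s/2}n^{-t}$ and sum to at most $n^t$, so $\|K\|_{\HS}^2\le e^{2s}L^{s/2}$.

Take $\kappa=(t-s,\lambda_2,\lambda_3,\ldots)$, so that $V_\lambda\otimes V_\kappa$ occurs in \eqref{eq:pieri}. To build a standard tableau of shape $\kappa$, we may start the first row with $1,\ldots,s$ and put any $s$ of the remaining numbers in the lower rows. Hence $d_\kappa\ge\binom{t-s}{s}\ge(L-1)^s$. Each singular value of $K$ on the $\kappa$-isotypic subspace has multiplicity at least $d_\kappa$. Consequently,
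\begin{equation}\label{eq:good}
\|K\phi\|_2\le\bigl(e^{2s}L^{s/2}/d_\kappa\bigr)^{1/2}\|\phi\|_2\le L^{-s/5}\|\phi\|_2
\qquad\text{for }\phi\in V_\lambda\otimes V_\kappa.
\end{equation}

Let $\delta(x)\in[0,1]$ be the sum of row $x$ of $p-K$. It depends only on the set of entries of $x$, and its mean is at most $L^{-b/3}$ by Fact~\ref{fact:tuple}. Apply the transition operator on $t$-sets to $\delta$. For \emph{every} $x$ we get
\[
\EE\,\delta(\pi x)\le L^{-b/3}+\beta(\mu)\binom nt^{1/2}\le2L^{-b/3},
\]
because $\beta(\mu)\le n^{-t}$. So the nonnegative matrix $p_\mu(p-K)$ has row sums at most $2L^{-b/3}$ and column sums at most $1$. By Schur's test,
\begin{equation}\label{eq:bad}
\|p_\mu(p-K)\|\le\sqrt2\,L^{-b/6}.
\end{equation}
The norm of $p_\mu^{k+1}=p_\mu K+p_\mu(p-K)$ on $V_\lambda\otimes V_\kappa$ is $\|\widehat\mu(\lambda)\|^{k+1}$. By \eqref{eq:good} and \eqref{eq:bad}, it is at most $L^{-s/5}+\sqrt2L^{-b/6}\le L^{-b/7}$.

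Suppose instead that $\lambda_1'=n-s$, and recall that $\rho_\lambda\cong\rho_{\lambda'}\otimes\sgn$. Repeat the argument for $\lambda'$, replacing $p_\mu$ by $\tilde p_\mu(x,z)=\EE[\sgn(\pi)\mathbf 1\{\pi x=z\}]$ and $p$ by $\tilde p_\mu^k$, and keeping the same set $E$. The new matrices commute with $S_t$, and the absolute values of their entries are bounded by the old entries. Hence \eqref{eq:good} and \eqref{eq:bad} still hold.
\end{proof}

\subsection{A word about the two uses of color}
The hypothesis on $\beta$ was used twice. In Fact~\ref{fact:even}, it says that large sets are scrambled so reliably that revealing $t$ cards cannot undo the scrambling. This controls a typical tuple. That alone bounds no operator norm, since an almost invariant function might live on rare tuples. But whether a tuple is exceptional does not depend on the order of its entries. The exceptional tuples thus form a family of \emph{sets}, and one more two-color mixing step escapes from this family.

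\section{Case of general level}\label{sec:general}
We need two elementary bounds on dimensions.

\begin{fact}\label{fact:dim}
We have $d_\lambda\ge2^{s(\lambda)/2}$ for every $\lambda$, and $\sum_{\lambda:\lambda_1=n-s}d_\lambda^2\le n^{2s}$ for every $s$.
\end{fact}

\begin{proof}
Removing a cell lowers the level by at most one. A diagram of positive level either has at least two corners, or is a rectangle and has two corners after one cell is removed. The first bound now follows from the branching rule by induction on the number of cells. For the second, $d_\lambda\le\binom nsd_{(\lambda_2,\lambda_3,\ldots)}$, so the sum is at most $\binom ns^2s!$.
\end{proof}

Let $Z_u(\mu)=\|p_\mu\|_{\HS}^2$, where $p_\mu$ acts on $X_u$. Then $1\le Z_u(\mu)\le n^n$, and
\begin{equation}\label{eq:Z}
Z_u(\mu)=\sum_\lambda m_u(\lambda)\|\widehat\mu(\lambda)\|_{\HS}^2,
\end{equation}
where $m_u(\lambda)\le d_\lambda$ is the multiplicity of $V_\lambda$ in $\mathbb C^{X_u}$. In particular $m_n(\lambda)=d_\lambda$. The next inequality requires no assumption on $\mu$.

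\begin{proposition}\label{prop:flat}
Let $\mu$ be a probability measure on $S_n$, let $4\le u\le n$, and put $r=\lfloor u/4\rfloor$. Then
\[
\log Z_u(\mu*\mu)\le\tfrac89\log Z_u(\mu)+\tfrac49\log Z_{u-r}(\mu)+n^{2/3}.
\]
\end{proposition}

\begin{proof}
Choose four disjoint blocks of $r$ entries, and let $H=H_1\times\cdots\times H_4\le S_u$, where $H_i\cong S_r$ permutes the $i$th block. Let $g=\pi^{-1}\pi'$, where $\pi,\pi'$ are independent with law $\mu$. For $h\in H$ define
\[
\Psi(h)=\sum_{x,z\in X_u}p_\mu(x,z)\,p_\mu(x,zh)=\EE\,\#\{x\in X_u:gx=xh\}.
\]
By Cauchy--Schwarz, $0\le\Psi(h)\le Z_u(\mu)$.

We need a second bound when $h\in H_i$. Suppose that $h$, as an element of $S_r$, has $m_\ell$ cycles of length $\ell$. Its centralizer in $S_r$ then has order $\zeta(h)=\prod_\ell\ell^{m_\ell}m_\ell!$. Let $c_\ell$ be the number of $\ell$-cycles of $g$. If $gx=xh$, the entries of $x$ outside the $i$th block are distinct fixed points of $g$. The expected number of ways to choose them is $Z_{u-r}(\mu)$. Inside the block, each $\ell$-cycle of $h$ is filled by an $\ell$-cycle of $g$, which allows at most $\prod_\ell(\ell c_\ell)^{m_\ell}$ choices.

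The exponential series gives $c^{2m/3}\le m!\exp(c^{2/3})$, and H\"older's inequality gives
\[
\sum_\ell c_\ell^{2/3}\le\Bigl(\sum_\ell\ell c_\ell\Bigr)^{2/3}\Bigl(\sum_\ell\ell^{-2}\Bigr)^{1/3}\le\tfrac43n^{2/3}.
\]
Hence $\prod_\ell(\ell c_\ell)^{m_\ell}\le\zeta(h)^{3/2}\exp(2n^{2/3})$ for every $g$, and so
\[
\Psi(h)\le Z_{u-r}(\mu)\,\zeta(h)^{3/2}\exp(2n^{2/3}).
\]
A weighted geometric mean of our two bounds is
\[
\Psi(h)\le B\,\zeta(h)^{1/2},\qquad\text{where }B=Z_u(\mu)^{2/3}Z_{u-r}(\mu)^{1/3}\exp\bigl(\tfrac23n^{2/3}\bigr).
\]
Every irreducible character $\chi$ of $H_i$ satisfies $|\chi(h)|\le\zeta(h)^{1/2}$, by column orthogonality. Let $q\le e^{3\sqrt n}$ be the number of partitions of $r$. Since $\sum_{h\in H_i}\zeta(h)=q\,r!$, we obtain
\begin{equation}\label{eq:char}
\frac1{r!}\sum_{h\in H_i}\Psi(h)\chi(h)\le qB.
\end{equation}

The matrix $p_\mu$ commutes with $H$. It therefore decomposes as $\bigoplus_\kappa I_{d_\kappa}\otimes p_\kappa$, where $\kappa=\kappa_1\otimes\cdots\otimes\kappa_4$ runs over the $q^4$ irreducible representations of $H$. Put $v_\kappa=\|p_\kappa\|_{\HS}^2$. The number $\Psi(h)$ is the trace of $p_\mu^{\mathsf T}p_\mu$ times the permutation matrix of $h$, and the characters of $H$ are real. Thus $\Psi=\sum_\kappa v_\kappa\chi_\kappa$.

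Given $\kappa$, choose $i$ with $d_{\kappa_i}\le d_\kappa^{1/4}$ and take $\chi=\chi_{\kappa_i}$ in \eqref{eq:char}. By orthogonality, the left side is a sum of nonnegative terms, one of which is $v_\kappa d_\kappa/d_{\kappa_i}$. Hence $d_\kappa^{3/4}v_\kappa\le qB$. Also $\|p_\kappa\|\le1$, so $\|p_\kappa^2\|_{\HS}^2\le\min\{v_\kappa,v_\kappa^2\}\le v_\kappa^{4/3}$. We conclude that
\[
Z_u(\mu*\mu)=\sum_\kappa d_\kappa\|p_\kappa^2\|_{\HS}^2\le\sum_\kappa\bigl(d_\kappa^{3/4}v_\kappa\bigr)^{4/3}\le q^{16/3}B^{4/3}.
\]
For large $n$ this is the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil\log n\rceil$ and $t_0=\lfloor n/L^{43}\rfloor$. Fix $\lambda$ of level $s\ge1$. We first show that there is an absolute constant $C_1\ge2$ such that, for symmetric $\mu$,
\begin{equation}\label{eq:claim}
\beta(\mu)\le\exp(-sL^{43})\quad\Longrightarrow\quad\|\widehat\mu(\lambda)\|\le\exp(-s/L^{C_1}).
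\end{equation}

If $s\le t_0$, we apply Proposition~\ref{prop:small}. Here $k+1\le L$, $b\ge s/L$ and $\log L\ge7$, so
\begin{equation}\label{eq:low}
\|\widehat\mu(\lambda)\|\le\exp(-s/L^2).
\end{equation}

Suppose that $s>t_0$. Then $\beta(\mu)\le e^{-n}$, so the bound \eqref{eq:low} holds for all partitions of levels $1,\ldots,t_0$. Put $\nu_0=\mu^{*2L^3}$ and $\nu_{\ell+1}=\nu_\ell*\nu_\ell$. At each level $j$ with $1\le j\le t_0$, the Fourier coefficients of every $\nu_\ell$ have norm at most $n^{-2j}$. By \eqref{eq:Z} and Fact~\ref{fact:dim},
\begin{equation}\label{eq:base}
Z_u(\nu_\ell)\le\sum_{j=0}^{u}n^{2j}n^{-4j}\le2\qquad\text{for }u\le t_0,\ \ell\ge0.
\end{equation}

Let $u_0=n$ and $u_{i+1}=u_i-\lfloor u_i/4\rfloor$, and let $J$ be the first index with $u_J\le t_0$. Then $J=O(\log L)$, so $8^J=L^{O(1)}$. Define
\[
\Phi_\ell=\max_{0\le i<J}8^i\log Z_{u_i}(\nu_\ell).
\]
Apply Proposition~\ref{prop:flat} at each $u_i$ with $i<J$, and use \eqref{eq:base} at $u_J$. This gives
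\[
\Phi_{\ell+1}\le\Bigl(\frac89+\frac49\cdot\frac18\Bigr)\Phi_\ell+8^Jn^{2/3}=\frac{17}{18}\Phi_\ell+8^Jn^{2/3}.
\]
Therefore $\Phi_\ell\le(17/18)^\ell\,8^Jn\log n+18\cdot8^Jn^{2/3}$. For some $\ell=O(\log L)$ this is at most $t_0/10$. By \eqref{eq:Z} with $u=n$ and Fact~\ref{fact:dim},
\[
\|\widehat{\nu_\ell}(\lambda)\|^2\le Z_n(\nu_\ell)/d_\lambda\le e^{t_0/10}\,2^{-t_0/2}\le e^{-t_0/5}.
\]
The measure $\nu_\ell$ is the convolution of $2^{\ell+1}L^3=L^{O(1)}$ copies of $\mu$, and $t_0\ge s/(2L^{43})$. This proves \eqref{eq:claim}.

Now let $\mu$ be any symmetric measure, and put $\alpha=\max\{\beta(\mu),e^{-s}\}$. We may assume that $\alpha<1$. Since $\log(1/\alpha)\le s$, the integer $r=\lceil sL^{43}/\log(1/\alpha)\rceil$ is at most $2sL^{43}/\log(1/\alpha)$. The measure $\mu^{*r}$ satisfies the hypothesis of \eqref{eq:claim}. Hence
\[
\|\widehat\mu(\lambda)\|\le\exp\bigl(-s/(rL^{C_1})\bigr)\le\alpha^{1/(2L^{C_1+43})}.
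\]
Finally, for arbitrary $\mu$, apply this to the law of $\pi^{-1}\pi'$, where $\pi,\pi'$ are independent with law $\mu$. That law is symmetric and has Fourier coefficients $\widehat\mu(\lambda)^*\widehat\mu(\lambda)$. Taking a square root proves the theorem with $C=C_1+44$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The upper bound holds because the partitions $(n-j,j)$ with $1\le j\le n/2$ have positive level. For the lower bound, let $\mu'$ be the average of $\mu$ and the point mass at the identity. Then $\beta(\mu')=1-\gamma_{\col}(\mu)/2$, and the largest norm of a Fourier coefficient of $\mu'$ of positive level is $1-\gamma(\mu)/2$. Put $\theta=(\log n)^{-C}$. Theorem~\ref{thm:main} and the inequality $y^\theta\le1-\theta(1-y)$ give
\[
\gamma(\mu)/2\ge\theta\bigl(1-\max\{\beta(\mu'),e^{-1}\}\bigr)\ge\theta(1-\beta(\mu'))/2=\theta\gamma_{\col}(\mu)/4.\qedhere
\]
\end{proof}

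\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\beta(\mu)=0$. If $1\le s(\lambda)\le\sqrt n$, apply Proposition~\ref{prop:small} to the law of $\pi^{-1}\pi'$ with $L=\lfloor n^{1/86}\rfloor$. Then $k\le87$, so $\|\widehat\mu(\lambda)\|^{176}\le L^{-1/7}$. If $s(\lambda)>\sqrt n$, Theorem~\ref{thm:main} gives $\|\widehat\mu(\lambda)\|\le\exp(-\sqrt n/(\log n)^C)\le1/n$. This proves (i).

For (ii), Theorem~\ref{thm:main} gives $\|\widehat\mu(\lambda)\|^m\le n^{-4s(\lambda)}$. By Fourier inversion and Fact~\ref{fact:dim}, the quantity to be bounded is at most
\[
\sum_{\lambda:s(\lambda)\ge1}d_\lambda^2\,n^{-4s(\lambda)}\le2\sum_{s\ge1}n^{-2s}\le1/n.\qedhere
\]
\end{proof}

\subsection{Two concrete examples}
The first example shows that the decay in Theorem~\ref{thm:exact}(i) cannot be faster than polynomial. Take $\lambda=(n-2,1,1)$, realize $\rho_\lambda$ over the reals, and choose a real unit vector $v$. Set
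\[
\mu(g)=\frac{1+\langle\rho_\lambda(g)v,v\rangle}{n!}.
\]
By Schur orthogonality, this is a probability measure whose only nonzero nontrivial Fourier coefficient is $\widehat\mu(\lambda)$. That coefficient has norm $1/d_\lambda=\binom{n-1}{2}^{-1}$. Thus the shuffle is two-color exchangeable, and the constant $c$ cannot exceed $2$.

The second shows that the number of repetitions in Theorem~\ref{thm:exact}(ii) must grow with $n$. Two-color exchangeability amounts to the equations $\PP(\pi A=B)=\binom n{|A|}^{-1}$ for $|A|=|B|$. There are $\binom{2n}{n}\le4^n$ of them, and they are linear in $\mu$. By Carath\'eodory's theorem, some two-color exchangeable shuffle is supported on at most $4^n$ permutations. The conclusion of (ii) requires $\mu^{*m}$ to charge at least $n!/2$ permutations. For this shuffle it therefore forces $m\ge(1-o(1))\log_4n$.

\section{Conclusion and further direction}
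Apart from parity, an almost invariant function for a symmetric shuffle yields one on two-colored decks, at a polylogarithmic cost. We have not optimized the constants, and the exponent $C$ given by the proof is large. We do not know whether the logarithmic factor in Theorem~\ref{thm:gap} is needed at all. Removing it would show that a family of Cayley graphs of alternating groups is an expander family exactly when the corresponding Schreier graphs on subsets are.

For two-color exchangeable shuffles, it remains to find the best exponent $c$ in Theorem~\ref{thm:exact}(i), and to decide whether $O(\log n)$ repetitions always suffice in Theorem~\ref{thm:exact}(ii).

\end{document}
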